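# Poisson Subsampling with Moments Is Asymptotically Optimal Among All One-Pass Algorithms for Softmax Regression on Two-Block Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal subsampling finds the best inclusion probabilities, but does not say whether a subsample is the best thing to keep in memory. We answer this question, with exact constants, for one pass of softmax regression over a file whose two blocks contain different categories. We assume a fixed number of spherical Gaussian categories, with known proportions and with means of known geometry but unknown orientation. There are $N$ records in dimension $d\to\infty$, where $d^{q-1}\log d\ll N\ll d^q$ for an integer $q\ge2$. The memory is $RNd$ bits for a fixed $R>0$, and computation is unrestricted. We determine the smallest asymptotic mean squared distance to the full-data maximum likelihood estimator over all algorithms, and over all algorithms centered at that estimator. Both minima are attained by storing moments up to order $q$ and a Poisson subsample of quantized records. The optimal sampling policies give a record either nothing or at least 1.37 bits per coordinate. For centered algorithms, the inclusion probabilities have the capped proportional form known from optimal subsampling, with a new score. The lower bounds rest on a sharp rate–distortion inequality for sums of polynomials of an unknown projection.

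**Keywords** Multinomial Logistic Regression; Optimal Subsampling; Rate–Distortion Theory; Streaming Algorithm

## 1 Introduction

When a data set does not fit in memory, a standard remedy is to fit the model to a subsample. Consider data $\mathcal D_N=\{(x_i,y_i)\}_{i=1}^N$, with $x_i\in\mathbb R^d$ and $y_i\in\{0,\dots,K\}$, and the softmax model

$$\mathbb P(y=k\mid x)=\frac{\exp(\alpha_k+x^{\mathrm T}\beta_k)}{\sum_{j=0}^K\exp(\alpha_j+x^{\mathrm T}\beta_j)},\qquad \alpha_0=0,\quad\beta_0=0. \tag{1}$$

Let $\widehat B_{\rm full}$ be the $d\times K$ matrix of slopes in the full-data maximum likelihood estimator (MLE). The task is to approximate it with limited memory.

Subsampling probabilities that minimize the asymptotic variance were derived for logistic regression in [2], for softmax regression in [3], and for quasi-likelihood in [4]. Related schemes based on conditional likelihood appear in [5, 6]. Yao, Zou and Wang [1] recommended Poisson subsampling for data beyond the memory limit, because it accepts or rejects each record separately. Their A-optimal probabilities are proportional to the norm of each record's influence on the MLE, capped at one, and are estimated from a pilot sample.

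This theory compares subsamples only with other subsamples. The same memory could hold moments, random projections, synthetic records, or a coarse copy of every record. Moreover, the pilot must contain every category. If the file is sorted by label, or new categories appear over time, such a pilot costs an extra pass. A one-pass algorithm must decide what to keep before it knows which directions will separate the categories.

We solve this problem exactly in a Gaussian model with two blocks of categories, $d^{q-1}\log d\ll N\ll d^q$, and $RNd$ bits of memory. Assumptions 1–3 below give the details. The least mean squared error of any one-pass algorithm is asymptotically $(d/N)\mathcal E(R)$. Among algorithms centered at the MLE, which is the kind of guarantee proved in [1], it is $(d/N)\mathcal U(R)$. Both functions are given by explicit variational formulas. Both are attained by keeping low-order moments and a quantized Poisson subsample, although the competing algorithms need not keep any record at all.

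Earlier lower bounds against arbitrary summaries concern worst-case orders of magnitude. Logistic loss admits no small summary without regularity conditions [7], and approximating it within relative error $\epsilon$ needs $\widetilde\Omega(d/\epsilon^2)$ bits even on regular data [8]. There are polynomial lower bounds for streaming support vector machines [9] and for continual learning [10]. Exact continuous summaries of fixed dimension are ruled out in [11]. To our knowledge, no earlier result gives the exact constant or identifies an optimal summary in our setting.

Several ingredients are borrowed. Polynomial sufficient statistics were proposed in [12], and polynomial control variates were combined with subsampling in [13]. Quantization as Gaussian noise is studied in [14], and coding by rejection sampling comes from [15]. The separation of polynomial degrees by powers of $d$ is familiar from kernel regression [16]. Our converse uses an energy increment argument in the manner of [17, 18].

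Section 2 gives the general algorithm and its risk. Section 3 derives the optimal subsampling probabilities. Section 4 shows that no one-pass algorithm does better, and Section 5 summarizes. All proofs are in the supplement.

## 2 General Poisson Subsampling Algorithm with Limited Memory

A *one-pass algorithm* keeps a state of at most $M$ bits between records. The new state may be any measurable function of the old state, the current record, its position and a random seed. The output $\widehat B$ is a function of the final state and the seed. Neither the seed nor the running time is charged.

**Assumption 1** The labels are independent, with fixed probabilities $w_0,\dots,w_K>0$, and $x_i=Um_{y_i}+\varepsilon_i$ with independent $\varepsilon_i\sim\mathbb N(0,I_d)$. Here $m_0=0$, and the fixed $K\times K$ matrix $(m_1,\dots,m_K)$ is upper triangular with positive diagonal. The $w_k$ and $m_k$ are known. The $d\times K$ matrix $U$ has orthonormal columns and is unknown.

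**Assumption 2** For a fixed $0\le J<K$, the records with $y_i\le J$ are read first and the others afterwards. Each block is in the order of generation.

**Assumption 3** For a fixed integer $q\ge2$, as $d\to\infty$,
$$\frac{N}{d^{q-1}\log d}\to\infty,\qquad \frac N{d^q}\to0,\qquad \frac M{Nd}\to R\in(0,\infty).$$

The triangular form only fixes coordinates for affinely independent means. For $K=1$, Assumption 2 says that the file is sorted by label. Assumption 3 covers $N=d^a$ for every non-integer $a>1$.

Write $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm. As in [1], we measure error conditionally on the data:
$$r_d=\frac Nd\,\mathbb E\big(\|\widehat B-\widehat B_{\rm full}\|^2\mid\mathcal D_N\big).$$
We may discard data sets of vanishing probability, such as those with no MLE. Call events $\mathcal A_d$ *typical* if they are determined by $(\mathcal D_N,U)$ and $\mathbb P(\mathcal A_d)\to1$. A sequence of algorithms has *risk at most* $a$ if $\limsup\mathbb E(r_d1_{\mathcal A_d})\le a$ for some typical events. It has *risk at least* $a$ if $\liminf\mathbb E(r_d1_{\mathcal A_d})\ge a$ for all typical events. It is *centered* if
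$$\mathbb E(\widehat B\mid\mathcal D_N)-\widehat B_{\rm full}=o_P(\sqrt{d/N}).$$

We next describe the influence of one record. Split $U=(U_1,U_2)$ after column $J$, and put $\Pi=I-UU^{\mathrm T}$. Let $y$ have probabilities $w_k$, and let $(u,z)\in\mathbb R^J\times\mathbb R^{K-J}$ be independent and standard Gaussian. For $a\in\mathbb R^K$ define $p(a)=(p_1(a),\dots,p_K(a))^{\mathrm T}$ by
$$p_k(a)=\frac{w_k\exp(m_k^{\mathrm T}a-|m_k|^2/2)}{\sum_{j=0}^Kw_j\exp(m_j^{\mathrm T}a-|m_j|^2/2)}.$$
With $p$ evaluated at $m_y+(u,z)$, set
$$\Phi=\mathbb E\{\operatorname{diag}(p)-pp^{\mathrm T}\},\qquad G(y,u,z)=\Phi^{-1}(e_y-p),\qquad g=G-\mathbb E(G\mid y).$$
Here $e_1,\dots,e_K$ are the basis vectors and $e_0=0$. Let $\bar B$ have columns $\bar x_k-\bar x_0$, the differences of the category means. Lemma A.1.1 shows that

$$\widehat B_{\rm full}=\bar B+\frac1N\sum_{i=1}^N\Pi\varepsilon_i\,g(y_i,U^{\mathrm T}\varepsilon_i)^{\mathrm T}+o_P(\sqrt{d/N}). \tag{2}$$

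During the first block, $U_1$ can be estimated but $U_2$ cannot. We therefore call $t=(y,u)$ the *type* of a record. For $y\le J$, expand
$$G(t,z)=\sum_{l\ge1}G_l(t,z),\qquad \gamma_l(t)=\mathbb E_z|G_l(t,z)|^2,$$
where $G_l(t,\cdot)$ is the Hermite component of degree $l-1$ in $z$. Then $\Pi\varepsilon\,G_l^{\mathrm T}$ has degree $l$ in the coordinates orthogonal to $U_1$. For $y>J$ put $\gamma_l=0$.

Low degrees are cheap to store. Let $a(t,z)=\sum_{|\alpha|<q}a_\alpha(t)z^\alpha$ have bounded coefficients, and let $\xi_i=(I-U_1U_1^{\mathrm T})\varepsilon_i$. Once $U_2$ is known, $\sum_i\Pi\xi_i\,a(t_i,U_2^{\mathrm T}\xi_i)^{\mathrm T}$ can be computed from the weighted moments

$$\sum_i a_\alpha(t_i)\otimes\xi_i^{\otimes(|\alpha|+1)},\qquad |\alpha|<q. \tag{3}$$

Storing these to any fixed polynomial precision takes $O(d^q\log d)=o(M)$ bits.

For the higher degrees we subsample. A *policy* is a conditional law for a fidelity $s\in[0,1)$ given $t$, with $s=0$ when $y>J$. A record is discarded if $s=0$, so its inclusion probability is $\pi(t)=\mathbb P(s>0\mid t)$. Define
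$$c(s)=\tfrac12\log_2\frac1{1-s},\qquad \rho_l(t)=\mathbb E(s^l\mid t).$$
The *cost* of the policy is $\mathbb Ec(s)$.

**Algorithm 1** Poisson Subsampling with Moments

**Input:** A policy, weights $b_l(t)$ for $q<l\le L$, and $n_0=\lceil N^{3/4}d^{1/4}\rceil$. Category counts and sums are kept throughout, giving $\bar B$.

**Pilots:** Use the first $n_0$ records of each block to compute the means $\tilde\mu_k$ of its categories. Gram–Schmidt applied to $\tilde\mu_1,\tilde\mu_2,\dots$ gives $\tilde U_1$ in the first block, and $\tilde U=(\tilde U_1,\tilde U_2)$ and $\tilde\Pi=I-\tilde U\tilde U^{\mathrm T}$ in the second. For every other record put $\tilde\varepsilon_i=x_i-\tilde\mu_{y_i}$.

**First block:** For each record, do the following.

1. Compute $\tilde t_i=(y_i,\tilde U_1^{\mathrm T}\tilde\varepsilon_i)$ and $\tilde\xi_i=(I-\tilde U_1\tilde U_1^{\mathrm T})\tilde\varepsilon_i$.
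2. With these values, update the moments (3) of the polynomial $g_{\rm low}=g-\sum_{l>q}G_l$.
3. Draw $s_i$ from the policy given $\tilde t_i$, independently across records.
4. If $s_i>0$, store a code for $\hat\xi_i=\sqrt{s_i}\,\tilde\xi_i+\sqrt{1-s_i}\,\zeta_i$, where $\zeta_i$ is standard Gaussian on the orthogonal complement of $\tilde U_1$. Also store the polynomial $\hat G_i=\sum_{l=q+1}^Lb_l(\tilde t_i)s_i^{l/2}G_l(\tilde t_i,\cdot)$.

**Second block:** Accumulate $S_2=\sum_i\tilde\Pi\tilde\varepsilon_i\,g(y_i,\tilde U^{\mathrm T}\tilde\varepsilon_i)^{\mathrm T}$.

**Estimation:** Recover $S_1=\sum_i\tilde\Pi\tilde\xi_i\,g_{\rm low}(\tilde t_i,\tilde U_2^{\mathrm T}\tilde\xi_i)^{\mathrm T}$ from the moments, and return
$$\widehat B=\bar B+\frac1N\Big\{S_1+S_2+\sum_{i:\,s_i>0}\tilde\Pi\hat\xi_i\,\hat G_i(\tilde U_2^{\mathrm T}\hat\xi_i)^{\mathrm T}\Big\}.$$

The code in step 4 takes about $c(s_i)$ bits per coordinate. It is constructed in the proof of the next theorem.

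**Theorem 2.1** *Suppose Assumptions 1–3 hold. Fix $L$, bounded weights $b_l$, and a policy of cost less than $R$ under which $s$ takes finitely many values. Put $b_l=0$ for $l>L$. Then Algorithm 1 can be run with $M$ bits, and for every $U$ it has risk at most*

$$\sum_{l>q}\mathbb E\big\{\gamma_l\,(1-2b_l\rho_l+b_l^2\rho_l)\big\}. \tag{4}$$

*If $b_l=1/\rho_l$ on the first block for $q<l\le L$, then $\mathbb E(\widehat B\mid\mathcal D_N)$, regarded as an estimator, has risk at most $\sum_{l>L}\mathbb E\gamma_l$.*

## 3 Optimal Subsampling Probabilities

The weights $b_l=1$ minimize (4). The inverse weights $b_l=1/\rho_l$ remove the bias. Let $\mathcal P_R$ be the set of policies of cost at most $R$. The two choices lead to

$$\mathcal E(R)=\min_{\mathcal P_R}\sum_{l>q}\mathbb E\{\gamma_l(1-\rho_l)\},\qquad \mathcal U(R)=\min_{\mathcal P_R}\sum_{l>q}\mathbb E\Big\{\gamma_l\Big(\frac1{\rho_l}-1\Big)\Big\}, \tag{5}$$

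where terms with $\gamma_l=0$ are zero. Put $\psi_t(s)=\sum_{l>q}\gamma_l(t)s^l$ and $v=\mathbb E\psi_t(1)$. Let $s_q$ be the maximizer of $s^{q+1}/c(s)$. Finally, define

$$\tau(t)^2=\inf_\nu\Big(\int c\,d\nu\Big)\sum_{l>q}\frac{\gamma_l(t)}{\int s^l\,d\nu},$$

where $\nu$ ranges over probability measures on $[s_q,1)$.

**Theorem 3.1** *Under Assumption 1, for fixed $0\le J<K$, $q\ge2$ and $R>0$, both minima in (5) are attained and $0<\mathcal E(R)\le\mathcal U(R)<\infty$. The following hold, for almost every first-block type where a type is involved.*

*(a) Under any policy attaining either minimum, $s=0$ or $s\ge s_q$ almost surely.*

*(b) For a policy attaining $\mathcal E(R)$, there is $\lambda>0$ such that $\pi(t)=1$ if $\max_{s>0}\psi_t(s)/c(s)>\lambda$, and $\pi(t)=0$ if this maximum is less than $\lambda$.*

*(c) For a policy attaining $\mathcal U(R)$, there is $H>0$ such that*

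$$\pi(t)=\frac{\chi(t)\wedge H}{H},\qquad \chi(t)^2=\frac1{\mathbb E\{c(s)\mid t,s>0\}}\sum_{l>q}\frac{\gamma_l(t)}{\mathbb E(s^l\mid t,s>0)}. \tag{6}$$

*(d) The function $\tau$ is bounded, and for $R\le c(s_q)\,\mathbb E\tau/\sup\tau$,*

$$\mathcal U(R)=\frac{(\mathbb E\tau)^2}{R}-v. \tag{7}$$

The number $c(s_q)$ increases with $q$. It is about 1.37, 1.69 and 1.92 for $q=2,3,4$. By (a), an optimal policy keeps at most a fraction $R/1.37$ of the records. Keeping every first-block record at a common low precision is much worse. As $R\to0$, that choice gives a centered risk of order at least $R^{-(q+1)}$, against order $R^{-1}$ in (7).

Formula (6) has the same capped form as Theorem 3.1 of [1]. In our model, the A-optimal score of [1] is to first order $\sqrt d\,|G(t,z)|$, and its square has conditional mean $d\sum_{l\ge1}\gamma_l(t)$. The score $\chi$ omits the first $q$ terms, which the moments reproduce. It also accounts for quantization and for the storage cost of the record.

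## 4 Optimality Among All One-Pass Algorithms

The formulas (5) optimize one particular algorithm. Our main result is that they cannot be improved by any other.

**Theorem 4.1** *Suppose Assumptions 1–3 hold.*

*(a) Let $U$ be uniformly distributed. Every sequence of one-pass algorithms with $M$ bits has risk at least $\mathcal E(R)$. Every centered sequence has risk at least $\mathcal U(R)$.*

*(b) With suitable inputs depending on $d$, Algorithm 1 has risk at most $\mathcal E(R)$ for every $U$. With other inputs, it is centered and has risk at most $\mathcal U(R)$ for every $U$.*

Part (a) restricts only the memory at the boundary between the blocks. It remains true if each block is rearranged by a rule that looks only at that block. In particular, it applies to a file completely sorted by label.

The lower bounds follow from an inequality that does not involve the softmax model.

**Proposition 4.2** *Suppose Assumption 3 holds and $D/d\to1$. Fix $r,L,C_0$ and $\lambda>0$. Let $X$ have $n\le N$ independent rows $\xi_i\sim\mathbb N(0,I_D)$, and let $S$ be a function of $X$ with at most $2^M$ values. Let $O$ be an independent, uniformly distributed $D\times r$ matrix with orthonormal columns.*

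*Let $f_i=\sum_{l=q+1}^Lf_{il}$ map $\mathbb R^r$ to $\mathbb R^K$, where $f_{il}$ is the Hermite component of degree $l$ and $\|f_i\|_{L^2}\le C_0$ under the standard Gaussian law. Put $\psi_i(s)=\sum_l\|f_{il}\|_{L^2}^2s^l$ and $T=\sum_if_i(O^{\mathrm T}\xi_i)$. Then*

$$\mathbb E\big|\mathbb E(T\mid S,O)\big|^2\le\frac{\lambda M}D+\sum_{i=1}^n\max_{0\le s<1}\{\psi_i(s)-\lambda c(s)\}+o(N), \tag{8}$$

*uniformly in $n$, $S$ and the $f_i$.*

The right side of (8) treats the records one at a time, whereas $S$ may encode them jointly in any way. The proof compares $X$ with an independent draw from its posterior given $S$. Nearly orthogonal pairs of rows contribute little. The remaining pairs form a sparse matrix, which we compare with a matrix $Q$ whose eigenvalues play the role of the fidelities $s$.

**Remark 4.3** For $K=1$, the first block has a single type. Let $s^*$ maximize $\psi_t(s)/c(s)$. For $R\le w_0c(s^*)$, (5) gives $\mathcal E(R)=v-R\psi_t(s^*)/c(s^*)$. This is attained by uniform Poisson subsampling of the first block at rate $R/\{w_0c(s^*)\}$.

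**Remark 4.4** Since $\mathcal E(R)>0$, no fixed number of bits per coordinate makes the one-pass error negligible relative to the statistical error of the MLE. With a preliminary pass for the pilots, $O(d\log d)$ bits give risk zero: one computes the statistic $B^\dagger$ in the proof of Theorem 2.1.

## 5 Summary

For two-block Gaussian data under Assumptions 1–3, we have found the exact tradeoff between memory and accuracy in one-pass softmax regression. Low-order moments and a quantized Poisson subsample form an optimal summary, and capped proportional inclusion probabilities are optimal among all centered algorithms.

The result has the following limits.

- The target is the full-data MLE, as in [1]. If the categories are known to be Gaussian, discriminant analysis estimates the true slopes more efficiently than the MLE does [19].
- The quantizer that attains the exact constant takes exponential time.
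- For a completely sorted file with $K\ge2$, we prove only the lower bound.
- We do not treat $N\asymp d^q$, where the next moment tensor competes with the subsample for memory.

# Supplementary Material

Constants $C$ may depend on the fixed quantities, but not on $d$. Mutual information $I(\cdot\,;\cdot)$ is measured in bits. The function $G$ is bounded and has bounded derivatives. Hence each $G_l(t,\cdot)$ has coefficients bounded uniformly in $t$, and $\sum_l l\gamma_l(t)\le C$.

## A.1 Proofs Related to the Subsampling Algorithm

**Lemma A.1.1** *Under Assumptions 1 and 3, with $B=U(m_1,\dots,m_K)$,*
$$\widehat B_{\rm full}=B+W+o_P(\sqrt{d/N}),\qquad W=\frac1N\sum_i\Pi\varepsilon_i\,G(y_i,U^{\mathrm T}\varepsilon_i)^{\mathrm T}. \tag{A.1}$$
*Moreover, (2) holds.*

*Proof* By Bayes' rule, (1) holds with slopes $B$. Let $\vartheta^*$ be the true parameter, $\ell_N$ the average negative log-likelihood, and $\mathbf H=\mathbb E\nabla^2\ell_N(\vartheta^*)$.

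The vector $\Pi\varepsilon_i$ is centered and independent of $(y_i,U^{\mathrm T}\varepsilon_i)$. So, after a rotation, $\mathbf H$ is the direct sum of a fixed positive definite matrix of order $K(K+1)$ and $\Phi\otimes I_{d-K}$. The gradient $\nabla\ell_N(\vartheta^*)$ has norm $O_P(\sqrt{d/N})$, and its first block is $O_P(N^{-1/2})$.

We claim that for any $\delta=\delta(d)\to0$,
$$\sup_{|\vartheta-\vartheta^*|\le\delta}\|\nabla^2\ell_N(\vartheta)-\mathbf H\|_{\rm op}=o_P(1). \tag{A.2}$$
At $\vartheta^*$, this follows from Bernstein's inequality and a net of the sphere, since $N/d\to\infty$ [20].

To move away from $\vartheta^*$, write $\check x_i=(1,x_i)$. The Gaussian operator norm bound and a union bound show that, with probability tending to one, every set of $a$ records satisfies
$$\Big\|\sum\check x_i\check x_i^{\mathrm T}\Big\|_{\rm op}\le C\{d+a\log(eN/a)\}.$$
Taking $a=N$, we see that moving the parameter by at most $\delta$ changes the logit vectors of at most $CN\delta$ records by more than $\sqrt\delta$. The matrix $\operatorname{diag}(p)-pp^{\mathrm T}$ is bounded and Lipschitz in the logits. So the Hessian changes by at most $C\{\sqrt\delta+d/N+\delta\log(1/\delta)\}$, which proves (A.2).

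By convexity and (A.2), the MLE exists with probability tending to one and equals $\vartheta^*-\mathbf H^{-1}\nabla\ell_N(\vartheta^*)+o_P(\sqrt{d/N})$. This gives (A.1).

Finally, for $k\ge1$,
$$w_k\mathbb E(G\mid y=k)=\Phi^{-1}\mathbb E\{p_k(e_k-p)\}=e_k.$$
Since $\mathbb EG=0$, also $w_0\mathbb E(G\mid y=0)=-\sum_ke_k$. Hence
$$\frac1N\sum_i\Pi\varepsilon_i\,\mathbb E(G\mid y_i)^{\mathrm T}=\bar B-B+o_P(\sqrt{d/N}),$$
and (2) follows. ∎

### Proof of Theorem 2.1

We first allow exact arithmetic and exact storage of $\hat\xi_i$. Condition on the labels and the pilot records. With probability tending to one,
$$\|\tilde U-U\|+\max_k|\tilde\mu_k-Um_k|\le\delta_d:=(d/N)^{1/3},$$
because the left side is $O_P(\sqrt{d/n_0})$. We work on this event. The remaining records are independent, and $\delta_d^2=o(\sqrt{d/N})$.

*Step 1: the pilots.* Let
$$B^\dagger=\bar B+\frac1N\sum\tilde\Pi\tilde\varepsilon_i\,g(y_i,\tilde U^{\mathrm T}\tilde\varepsilon_i)^{\mathrm T},$$
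where the sum is over the non-pilot records. The two factors of each summand are independent, and each has mean $O(\delta_d)$. So each summand has mean $O(\delta_d^2)$.

The difference between this summand and the corresponding centered summand of (2) has second moment $O(d\delta_d^2)$, since $g$ is bounded and Lipschitz. The pilot records contribute $O_P(\sqrt{n_0d}/N)$ to (2). Therefore $B^\dagger-\widehat B_{\rm full}=o_P(\sqrt{d/N})$. Note that $B^\dagger$ does not depend on the seed.

*Step 2: the subsampling error.* We have $\widehat B-B^\dagger=N^{-1}\sum R_i$, summed over the non-pilot records of the first block, where
$$R_i=\tilde\Pi\hat\xi_i\,\hat G_i(\tilde U_2^{\mathrm T}\hat\xi_i)^{\mathrm T}-\tilde\Pi\tilde\xi_i\sum_{l>q}G_l(\tilde t_i,\tilde U_2^{\mathrm T}\tilde\xi_i)^{\mathrm T}.$$
Mehler's formula gives
$$\mathbb E\{\tilde\Pi\hat\xi_i\,G_l(\tilde t_i,\tilde U_2^{\mathrm T}\hat\xi_i)^{\mathrm T}\mid\mathcal D_N,s_i\}=s_i^{l/2}\,\tilde\Pi\tilde\xi_i\,G_l(\tilde t_i,\tilde U_2^{\mathrm T}\tilde\xi_i)^{\mathrm T}. \tag{A.3}$$
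Suppose first that $\tilde\mu_{y_i}=Um_{y_i}$. Then $\mathbb ER_i=0$. By (A.3) and orthogonality of the Hermite components,
$$\mathbb E\|R_i\|^2=(d-K)\sum_{l>q}\mathbb E\{\gamma_l(1-2b_l\rho_l+b_l^2\rho_l)\mid y=y_i\}.$$

In general, $R_i=\tilde\Pi\tilde\xi_iA_i^{\mathrm T}+\tilde\Pi\zeta_iA_i'^{\mathrm T}$. Here $A_i$ and $A_i'$ are functions of $(\tilde U^{\mathrm T}\tilde\varepsilon_i,s_i,\tilde U_2^{\mathrm T}\zeta_i)$, and are independent of $\tilde\Pi\tilde\xi_i$ and $\tilde\Pi\zeta_i$. Without the shift $Um_{y_i}-\tilde\mu_{y_i}$, they have mean zero and bounded fourth moments. The shift multiplies the density of their arguments by a factor that is $1+O(\delta_d)$ in $L^2$.

Hence $\mathbb ER_i=O(\delta_d^2)$, and the second moment above changes by $O(d\delta_d)$. Summing over $i$ and using Step 1 proves (4).

If $b_l=1/\rho_l$, then (A.3) shows that $\mathbb E(R_i\mid\mathcal D_N)$ contains only the terms with $l>L$. The same computation gives the last assertion.

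*Step 3: the memory.* Put $D=d-J$, and choose $\delta>0$ with $\mathbb Ec(s)\le R-4\delta$. Typically, all $|\tilde\xi_i|^2/D$ are $1+o(1)$, and $\sum_i\mathbb E\{c(s_i)\mid\tilde t_i\}\le N(R-3\delta)$. Fix such data.

Let $\mathcal L_i$ be the likelihood ratio of $\mathbb N(\sqrt{s_i}\tilde\xi_i,(1-s_i)I_D)$ to $\mathbb N(0,I_D)$. Then
$$\log_2\mathcal L_i(\hat\xi_i)=Dc(s_i)+\frac{|\hat\xi_i|^2-|\zeta_i|^2}{2\ln2}.$$
This is at most $k_i:=D\{c(s_i)+\delta\}$, except with probability $e^{-d/C}$.

For each record, the seed supplies a sequence of standard Gaussian candidates. Accept each candidate in turn with probability $\min(1,2^{-k_i}\mathcal L_i)$, and store the index of the first one accepted. The accepted vector has likelihood ratio proportional to $\min(\mathcal L_i,2^{k_i})$. Its law is therefore within $e^{-d/C}$ of the desired law in total variation, and has at most twice the desired density. Its index is at most $d2^{k_i}$, except with probability $e^{-d/2}$.

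Including its position, $s_i$ and the rounded coefficients of $\hat G_i$, a retained record takes $k_i+O(\log d)$ bits. All other stored quantities take $o(M)$ bits. By Hoeffding's inequality, the total exceeds $M$ with probability at most $e^{-N/C}$.

Drop a record if its index is too large or the memory is full. The actual and ideal algorithms can then be coupled to agree, up to rounding, except with exponentially small probability. Both outputs have conditional fourth moments bounded by a power of $d$. With rounding at a sufficiently fine polynomial precision, the conditional mean and mean squared error change negligibly. ∎

### Proof of Theorem 3.1

Identify a policy with the joint law of $(t,s)$, and put $c(1)=\infty$. Then $\mathcal P_R$ is convex and weakly compact. Since the law of $t$ is fixed, $\mathbb E\{h(t)s^l\}$ is continuous on $\mathcal P_R$ for every bounded measurable $h$. So the first objective in (5) is continuous. The second is lower semicontinuous, because
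$$\sum_{l>q}\mathbb E\frac{\gamma_l}{\rho_l}=\sup_b\sum_{l>q}\mathbb E\{\gamma_l(2b_l-b_l^2s^l)\}. \tag{A.4}$$
Here $b$ ranges over bounded weights with finitely many nonzero $b_l$. Both minima are therefore attained.

For a first-block type, $G(t,\cdot)$ is bounded. It is not constant, because $\log(p_K/p_0)$ depends on $z$. Hence it is not a polynomial, so $\psi_t(1)>0$ and $\mathcal E(R)>0$. The inequality $1-\rho\le1/\rho-1$ gives $\mathcal E\le\mathcal U$.

The uniform law on $[s_q,1)$ has finite cost and $l$th moment at least $1/(l+1)$. Since $\sum l\gamma_l\le C$, it follows that $\tau$ is bounded and $\mathcal U(R)<\infty$.

(a) Put $w=1/(1-s)$. The derivative of $s^{q+1}/c(s)$ has the sign of $(q+1)\ln w-(w-1)$, which has exactly one root above 1. Thus $s^l/c(s)$ is strictly increasing on $(0,s_q]$ for every $l>q$.

Replace any $s\in(0,s_q)$ by $s_q$ with probability $c(s)/c(s_q)$, and by 0 otherwise. This preserves the cost and strictly increases every $\rho_l$ of the affected types. So an optimal policy gives $(0,s_q)$ probability zero.

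(b) and (c) Both value functions are convex and finite on $(0,\infty)$, so Lagrange multipliers exist. They are positive, since otherwise increasing $s$ would improve the Lagrangian.

In (b), $s$ must maximize $\psi_t(s)-\lambda c(s)$. Comparing with $s=0$ gives the claim.

In (c), write the multiplier as $H^2$ and fix the law of $s$ given $t$ and $s>0$. Let $\kappa(t)=\mathbb E\{c(s)\mid t,s>0\}$. Then $\pi(t)$ minimizes $\kappa\chi^2/\pi+H^2\kappa\pi$ over $(0,1]$, which gives (6).

(d) By (a), an optimal policy satisfies $\sum_l\gamma_l/\rho_l\ge\tau^2/(\pi\kappa)$ on the first block. The Cauchy–Schwarz inequality and $\mathbb E(\pi\kappa)\le R$ give $\mathcal U(R)+v\ge(\mathbb E\tau)^2/R$.

Conversely, for a first-block type, the objective defining $\tau(t)^2$ is lower semicontinuous in $\nu$ and has compact sublevel sets. So it has a minimizer that is measurable in $t$. Use this minimizer as the law of $s$ given $s>0$, and take $\pi=R\tau/(\kappa\,\mathbb E\tau)$. Since $\kappa\ge c(s_q)$, we have $\pi\le1$ in the stated range of $R$. This policy attains (7). ∎

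## A.2 Proofs of Optimality

### Proof of Proposition 4.2

It suffices to prove (8) along an arbitrary sequence of admissible choices.

*Step 1: spherical harmonics.* Put $\theta_i=\xi_i/|\xi_i|$. Expand
$$f_i(\sqrt D\,O^{\mathrm T}\theta)=\sum_{l=0}^LY_{il}(O,\theta)$$
in spherical harmonics of degree $l$ in $\theta$.

The projection onto degrees at most $l$ is invariant under the rotations that fix $O$. It is therefore the $L^2$ projection onto polynomials of degree at most $l$ in $\sqrt D\,O^{\mathrm T}\theta$. Also, $\sqrt D\,O^{\mathrm T}\theta_i-O^{\mathrm T}\xi_i\to0$ in every $L^p$ with $p<\infty$. These finite-dimensional projections thus converge to the Hermite projections. So $Y_{il}(O,\theta_i)-f_{il}(O^{\mathrm T}\xi_i)\to0$ in $L^2$, uniformly in $i$.

Given $O$, the differences $f_i(O^{\mathrm T}\xi_i)-\sum_{l>q}Y_{il}(O,\theta_i)$ are independent and centered. At a cost of $o(N)$ in (8), we may therefore redefine
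$$T=\sum_i\sum_{l>q}Y_{il}(O,\theta_i),\qquad \psi_i(s)=\sum_{l>q}a_{iil}s^l,\qquad a_{ijl}=\mathbb E_\theta\langle Y_{il}(O,\theta),Y_{jl}(O,\theta)\rangle.$$
Note that $|a_{ijl}|\le(a_{iil}+a_{jjl})/2$.

Let $P_l$ be the Gegenbauer polynomial for the sphere in $\mathbb R^D$, normalized by $P_l(1)=1$. The kernel $\mathbb E_O\langle Y_{il}(O,\theta),Y_{jl'}(O,\theta')\rangle$ is rotation invariant. It is a harmonic of degree $l$ in $\theta$ and of degree $l'$ in $\theta'$. Hence it equals $1_{\{l=l'\}}a_{ijl}P_l(\theta^{\mathrm T}\theta')$.

Laplace's formula [21] states that $P_l(\omega)=\mathbb E(\omega+\mathrm i\sqrt{1-\omega^2}\,\varsigma)^l$, where $\varsigma$ is one coordinate of a uniform unit vector in $\mathbb R^{D-1}$. It gives
$$|P_l(\omega)|\le C(|\omega|^l+D^{-l/2}),\qquad |P_l(\omega)-\omega^l|\le CD^{-1/2}. \tag{A.5}$$

*Step 2: refining the summary.* Fix $\eta,\delta\in(0,1)$. Let $\Lambda=C_\eta N\log d$, with $C_\eta$ large enough for Step 4. There is a refinement $S^*$ of $S$ with $I(X;S^*)\le M+\Lambda/\delta$ and the following property. For every random variable $Z$, on any extension of the probability space,
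$$I(X;Z\mid S^*)\le\Lambda\quad\Longrightarrow\quad\mathbb E\|\mathbb E(X\mid S^*,Z)-\mathbb E(X\mid S^*)\|^2\le\delta ND. \tag{A.6}$$
To construct it, start from $S$ and keep adjoining variables $Z$ that violate (A.6). Each one increases $\mathbb E\|\mathbb E(X\mid S^*)\|^2$ by more than $\delta ND$. This quantity is at most $ND$, so there are at most $1/\delta$ steps.

Take $O$ independent of $(X,S^*)$. Let $X'$ be a conditionally independent copy of $X$ given $S^*$, and put $\omega_{ij}=\theta_i^{\mathrm T}\theta_j'$. By Jensen's inequality and Step 1,
$$\mathbb E|\mathbb E(T\mid S,O)|^2\le\mathbb E|\mathbb E(T\mid S^*,O)|^2=\mathbb E\sum_{i,j}\mathcal K_{ij}(\omega_{ij}),\qquad \mathcal K_{ij}=\sum_{l>q}a_{ijl}P_l. \tag{A.7}$$

*Step 3: small overlaps.* Since $q\ge2$, (A.5) gives $|\mathcal K_{ij}(\omega)|\le C_1(\eta\omega^2+D^{-3/2})$ for $|\omega|\le\eta$. Put
$$a=\frac1{8C_1\eta},\qquad F_{ij}(\omega)=aD\,\mathcal K_{ij}(\omega)1_{\{|\omega|\le\eta\}}.$$
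Then $|F_{ij}(\omega)|\le D\omega^2/8+1$ for large $D$.

Let $\omega$ be the inner product of a fixed unit vector with a uniform one. The density of $\sqrt D\,\omega$ is at most $Ce^{-x^2/4}$, and $\mathbb E\mathcal K_{ij}(\omega)=0$. So $\mathbb EF_{ij}(\omega)$ is exponentially small. From $e^F\le1+F+F^2e^{|F|}$ and (A.5), we get
$$\mathbb Ee^{F_{ij}(\omega)}\le1+C_\eta D^{1-q}.$$

We apply the Donsker–Varadhan inequality to the pair $(\xi_i,X')$. It bounds the mean of a function under the joint law by the mutual information in nats plus its log moment generating function under the product of the marginals. Under that product law, the $\omega_{ij}$ are independent in $j$ given $\xi_i$. Thus
$$\mathbb E\sum_jF_{ij}(\omega_{ij})\le I(\xi_i;X')+C_\eta nD^{1-q}.$$
Because the $\xi_i$ are independent, $\sum_iI(\xi_i;X')\le I(X;X')\le I(X;S^*)$. Using $N=o(d^q)$, we obtain
$$\mathbb E\sum_{i,j}\mathcal K_{ij}(\omega_{ij})1_{\{|\omega_{ij}|\le\eta\}}\le\frac{M+\Lambda/\delta}{aD}+C_\eta N^2D^{-q}\le C\eta N+o(N). \tag{A.8}$$

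*Step 4: large overlaps are sparse.* Let $\mathcal G$ be the event that $|\theta_i^{\mathrm T}\theta_j|\le D^{-1/4}$ and $|\theta_i'^{\mathrm T}\theta_j'|\le D^{-1/4}$ for all $i\ne j$. Its complement has probability at most $Cn^2e^{-\sqrt D/2}$.

On $\mathcal G$, any $\lfloor2/\eta^2\rfloor+1$ vectors from either sample have a Gram matrix of operator norm at most 2. Hence every row and column of $(\omega_{ij})$ has at most $2/\eta^2$ entries with $|\omega_{ij}|>\eta$.

Let $\Omega_{ij}$ be $\omega_{ij}$ rounded to a multiple of $1/D$ if $\mathcal G$ holds and $|\omega_{ij}|>\eta$. Otherwise let $\Omega_{ij}=0$. The matrix $\Omega$ takes at most $2^\Lambda$ values.

Put $h_i(\omega)=\psi_i(|\omega|)$. By (A.5), $\mathcal K_{ij}\le(h_i+h_j)/2+CD^{-1/2}$. Exchanging $X$ and $X'$ transposes $(\omega_{ij})$, so
$$\mathbb E\sum_{i,j}\mathcal K_{ij}(\omega_{ij})1_{\{|\omega_{ij}|>\eta\}}\le\mathbb E\sum_{i,j}h_i(\Omega_{ij})+o(N). \tag{A.9}$$

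The function $h_i$ is convex and $h_i'(0)=0$. Define $A_{ij}=h_i'(\Omega_{ij})$. The absolute row and column sums of $A$ are at most $C_\eta$, so $\|A\|_{\rm op}\le C_\eta$. Since $\mathbb E\big||\xi_i|^2/D-1\big|\to0$,
$$\mathbb E\langle A,\Omega\rangle=D^{-1}\mathbb E\langle X,AX'\rangle+o(N).$$

Let $V_0=\mathbb E(X\mid S^*)$ and $V=\mathbb E(X\mid S^*,\Omega)$. We use (A.6) three times.

1. Take $Z=(X',\Omega)$. This is allowed because $I(X;X'\mid S^*)=0$ and $\Omega$ has entropy at most $\Lambda$. It lets us replace $\mathbb E\langle X,AX'\rangle$ by $\mathbb E\langle V_0,AX'\rangle$.
2. The pair $(X',S^*)$ has the same law as $(X,S^*)$, so (A.6) also holds for $X'$. Taking $Z=\Omega$ lets us replace the result by $\mathbb E\langle V_0,AV_0\rangle$.
3. Taking $Z=\Omega$ for $X$ lets us replace this by $\mathbb E\langle V,AV\rangle$.

By Cauchy–Schwarz, each replacement costs at most $C_\eta\sqrt\delta\,ND$. With $\bar Q=\mathbb E(VV^{\mathrm T}\mid\Omega)/D$, we conclude that
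$$|\mathbb E\langle A,\Omega-\bar Q\rangle|\le C_\eta\sqrt\delta\,N+o(N). \tag{A.10}$$

*Step 5: the information cost.* Put $\Sigma=\mathbb E(XX^{\mathrm T}\mid\Omega)/D$. Then
$$\Sigma-\bar Q=\mathbb E\{(X-V)(X-V)^{\mathrm T}\mid\Omega\}/D.$$
Apply the Gaussian maximum entropy bound to the $D$ columns of $X-V$ and of $X$, given $\Omega$. Concavity of $\log\det$ gives
$$-\tfrac D2\,\mathbb E\log_2\det(\Sigma-\bar Q)\le I(X;S^*,\Omega)\le M+o(ND),\qquad -\tfrac D2\,\mathbb E\log_2\det\Sigma\le\Lambda. \tag{A.11}$$
We have $\mathbb E\operatorname{tr}\Sigma=n$ and $(\sqrt x-1)^2\le x-1-\ln x$. It follows that $\mathbb E\ln\det\Sigma\le0$ and $\mathbb E\|\Sigma^{1/2}-I\|^2=o(N)$.

Set $Q=\Sigma^{-1/2}\bar Q\Sigma^{-1/2}$. By (A.11), $0\preceq Q\prec I$ and
$$\mathbb E\operatorname{tr}c(Q)=-\tfrac12\mathbb E\log_2\det(I-Q)\le M/D+o(N). \tag{A.12}$$
Moreover, $\bar Q-Q=(\Sigma^{1/2}-I)Q\Sigma^{1/2}+Q(\Sigma^{1/2}-I)$. Its trace norm is at most $\|\Sigma^{1/2}-I\|(\|\Sigma^{1/2}\|+\sqrt n)$, which has mean $o(N)$. Thus (A.10) also holds with $Q$ in place of $\bar Q$.

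*Step 6: reduction to one record.* Convexity gives
$$h_i(\Omega_{ij})\le h_i(Q_{ij})+A_{ij}(\Omega_{ij}-Q_{ij}).$$
For $l\ge2$, Jensen's inequality for the spectral measure of $Q$ at the $i$th basis vector gives
$$\sum_j|Q_{ij}|^l\le\{(Q^2)_{ii}\}^{l/2}\le(Q^l)_{ii}.$$
Consequently,
$$\sum_jh_i(Q_{ij})\le\{\psi_i(Q)\}_{ii}\le\max_s\{\psi_i(s)-\lambda c(s)\}+\lambda\{c(Q)\}_{ii}.$$
Sum over $i$ and combine (A.7)–(A.10) with (A.12). This proves (8) with the additional error $(C\eta+C_\eta\sqrt\delta)N$. Let $d\to\infty$, then $\delta\to0$, and then $\eta\to0$. ∎

### Proof of Theorem 4.1

*Step 1: reduction to the higher degrees.* Let $\mathcal I$ be the first block. Write $t_i=(y_i,U_1^{\mathrm T}\varepsilon_i)$, $z_i=U_2^{\mathrm T}\varepsilon_i$ and $\xi_i=(I-U_1U_1^{\mathrm T})\varepsilon_i$. For bounded weights $b$ with finitely many nonzero $b_l$, define
$$Z_b=\frac1{\sqrt{Nd}}\sum_{i\in\mathcal I}\Pi\xi_i\sum_{l>q}b_l(t_i)G_l(t_i,z_i)^{\mathrm T}.$$
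Define $Z$ in the same way, with $b_l=1$ for all $l>q$.

Given $U$, the labels and the $U^{\mathrm T}\varepsilon_i$, these matrices have independent Gaussian rows in a basis of the range of $\Pi$. Hence their norms converge in probability to constants and have bounded fourth moments. Also,
$$\mathbb E\|Z\|^2\to v,\qquad \mathbb E\langle Z,Z_b\rangle\to\sum_{l>q}\mathbb E(b_l\gamma_l).$$

Let $S$ consist of the algorithm's state after the first block, together with the moments (3) of $\sum_{l\le q}G_l$. The moments are clipped and rounded at sufficiently large and small powers of $d$. Then $S$ has $M+o(M)$ bits.

Let $\mathcal H$ be generated by $S$, the seed, $U$, the labels, the first-block types and the second block. The output is $\mathcal H$-measurable. Up to an $L^2$ error $o(\sqrt{d/N})$, the matrix $W-\sqrt{d/N}\,Z$ equals a matrix $W_0$ that is $\mathcal H$-measurable and does not depend on the seed. Put
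$$\Delta=\sqrt{N/d}\,(\widehat B-B-W_0).$$
By (A.1), $\sqrt{N/d}\,(\widehat B-\widehat B_{\rm full})=\Delta-Z+o_P(1)$, and the remainder does not depend on the seed.

*Step 2: applying the proposition.* Condition on the seed, $U_1$, the labels and the first-block types. The $\xi_i$, $i\in\mathcal I$, are then independent standard Gaussian vectors in dimension $D=d-J$, and $S$ is a function of them. The matrix $U_2$ is uniform and independent of them. Given $U_2$, the second block is also independent of them.

Let $e$ be a uniform unit vector orthogonal to $U$, and put $O=(U_2,e)$. Any matrix $A=\Pi A$ satisfies $\|A\|^2=(d-K)\mathbb E_e|A^{\mathrm T}e|^2$. Furthermore,
$$\sqrt{Nd}\,Z_b^{\mathrm T}e=\sum_{i\in\mathcal I}f_i(O^{\mathrm T}\xi_i),\qquad f_i(z,z')=z'\sum_{l>q}b_l(t_i)G_l(t_i,z).$$
The Hermite component of $f_i$ of degree $l$ has squared norm $b_l(t_i)^2\gamma_l(t_i)$. Apply Proposition 4.2, average over the conditioning, and optimize over $\lambda$:
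$$\limsup\mathbb E\|\mathbb E(Z_b\mid\mathcal H)\|^2\le\inf_{\lambda>0}\Big[\lambda R+\mathbb E\max_s\Big\{\sum_{l>q}b_l^2\gamma_ls^l-\lambda c(s)\Big\}\Big]=\Gamma(b). \tag{A.13}$$
Here $\Gamma(b)=\max_{\mathcal P_R}\sum_{l>q}\mathbb E(b_l^2\gamma_ls^l)$. The equality is Lagrange duality, which applies because $R>0$.

*Step 3: arbitrary algorithms.* Fix $b$ and typical events $\mathcal A_d$. We may pass to a subsequence along which $\mathbb E(r_d1_{\mathcal A_d})$ tends to its lower limit, and assume that this limit $r_*$ is finite. Shrink $\mathcal A_d$ so that, on it, the remainder in Step 1 is uniformly $o(1)$ and $\|Z\|,\|Z_b\|\le C_2$.

For $a\ge C_2$, let $\Delta^a$ be the projection of $\Delta$ onto the ball of radius $a$. On $\mathcal A_d$, projection can only reduce the distance to $Z$. The complement of $\mathcal A_d$ contributes $o(1)$. Hence
$$\mathbb E\|\Delta^a-Z\|^2\le r_*+o(1). \tag{A.14}$$
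Since $\Delta^a$ is $\mathcal H$-measurable, the left side is at least $\mathbb E\|Z\|^2-\mathbb E\|\mathbb E(Z\mid\mathcal H)\|^2$.

Take $b_l=1_{\{l\le L\}}$, for which $\mathbb E\|Z-Z_b\|^2\le\sum_{l>L}\mathbb E\gamma_l$. Use (A.13) and let $L\to\infty$. This gives
$$r_*\ge v-\max_{\mathcal P_R}\mathbb E\psi_t(s)=\mathcal E(R).$$

*Step 4: centered algorithms.* Shrink $\mathcal A_d$ further, so that $\mathbb E(\Delta\mid\mathcal D_N,U)-Z$ is uniformly $o(1)$ on it. We have $\|\Delta-\Delta^a\|\le\|\Delta\|^2/a$ and $\mathbb E(\|\Delta\|^21_{\mathcal A_d})=O(1)$. Therefore, for $Y=Z$ and for $Y=Z_b$,
$$\mathbb E\langle\Delta^a-Z,Y\rangle=O(1/a)+o(1).$$
Taking $Y=Z$ shows that the left side of (A.14) equals $\mathbb E\|\Delta^a\|^2-v+O(1/a)+o(1)$. Since $\Delta^a$ is $\mathcal H$-measurable, taking $Y=Z_b$ gives
$$\mathbb E\|\Delta^a\|^2\ge2\mathbb E\langle\Delta^a,Z_b\rangle-\mathbb E\|\mathbb E(Z_b\mid\mathcal H)\|^2\ge2\sum_{l>q}\mathbb E(b_l\gamma_l)-\Gamma(b)-O(1/a)-o(1).$$
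Let $d\to\infty$ and then $a\to\infty$. Since $b$ was arbitrary,
$$r_*+v\ge\sup_b\min_{\mathcal P_R}\sum_{l>q}\mathbb E\{\gamma_l(2b_l-b_l^2s^l)\}.$$
The objective is concave in $b$, and it is affine and continuous on the compact convex set $\mathcal P_R$. Under these conditions, Fan's minimax theorem [22] permits exchanging the supremum and the minimum. By (A.4), the right side is $\mathcal U(R)+v$. This proves (a).

*Step 5: attainment.* Start from a policy attaining the relevant minimum in (5). Fix $L$, $\delta\in(0,1)$, and $s_0>0$ with $c(s_0)<R$. On the first block, replace $s$ by $s_0$ with probability $\delta$. Then round $s$ down to a finite grid containing 0 and $s_0$.

The new policy has cost less than $R$, and $\rho_l\ge\delta s_0^L$ on the first block for $l\le L$. Apply Theorem 2.1 with $b_l=1$ for the first claim, and with $b_l=1/\rho_l$ for the second.

Refine the grid, then let $\delta\to0$, and then let $L\to\infty$. By dominated convergence, the upper limit of (4) is at most $\mathcal E(R)$ in the first case and at most $\mathcal U(R)$ in the second. In the second case, the bound $\sum_{l>L}\mathbb E\gamma_l$ on the squared bias also tends to zero. The estimates in Theorem 2.1 are uniform in $U$. Letting the inputs change slowly enough with $d$ proves (b). ∎
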